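\documentclass[11pt]{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pc}{\mathsf P}
\newcommand{\Lc}{\mathsf L}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\pr}{\operatorname{pr}}

\title{\textbf{The Cost of Universal Polygonal Codes:}\\
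\textbf{Sharp Lower Bounds for Banach--Mazur Representations of Sobolev Classes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective Banach--Mazur theorem of Ball\'us Santacana makes rational polygons a common
code language for all real computable Banach spaces.  We determine what this language costs
for Sobolev classes.  Let $r\ge2$ be an integer and let
$J:W^{1,2}(0,1)\to C([0,1])$ be any distance-preserving map with $J0=0$, linear or not.
Approximating the images of the unit ball of $W^{r,2}$ within $\eps$ requires, in the worst
case, at least
\[
 \exp\Bigl(\Bigl(\frac{r-1}{\pi}-o(1)\Bigr)\eps^{-1/(r-1)}\Bigr)
\]
affine pieces, even when each function chooses its own knots.  For each $r$, one computable
linear isometry attains the constant.  More generally, for every compact class in a smooth,
separable, infinite-dimensional Banach space, the optimal number of pieces is a covering
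number of the dual ball, up to absolute rescalings of $\eps$ and factors polynomial in $1/\eps$.

Weakening the isometry leads to a sharp threshold.  Among Lipschitz maps of the Sobolev
ball into $C([0,1])$ with $\theta$-H\"older inverse, the optimal number of pieces is
polynomial in $1/\eps$ for $\theta\le(2r-2)/(2r-1)$.  For larger $\theta\le1$ it is
$\exp\Theta(\eps^{-\gamma})$, where $\gamma=\theta(2r-1)/(r-1)-2$.  At a small fixed
accuracy, bi-Lipschitz translation of $n$-cell Sobolev codes requires exponentially many
pieces, also for piecewise affine codes on a cube of any fixed dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

A universal space supplies a universal code language.  Every separable Banach space embeds
isometrically into $C([0,1])$, so its points can be approximated by polygons.  Whether the
language is usable is a further question: a point with a short description in its own space
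might have only long descriptions as a polygon.  There is much freedom in choosing the
embedding, and one may hope to fit it to the class of points that matters.  This paper
computes how much that freedom can achieve.

The question comes from Ball\'us Santacana~\cite{Ballus}, who proves two results side by
side.  One is a uniformly computable linear isometric embedding of real computable Banach
spaces into $C([0,1])$, together with the resulting polygonal codes
\cite[Thm.~3.2, Cor.~3.4]{Ballus}.  The other is a compiler for approximation certificates in
$W^{1,2}(0,1)$ that works with native piecewise-polynomial codes.  Under its refinement and
encoding hypotheses, a function of smoothness $r$ receives certificates of size
$O(\eps^{-1/(r-1)}\log(1/\eps))$ \cite[Thm.~7.4]{Ballus}.  Remark~3.6 of that paper observes
that joining the two would need a translation between the code languages, and leaves
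quantitative transport along the embedding unasserted.

We show that no efficient translation exists, for that embedding or any other bi-Lipschitz
one.  Let $K_r$ be the unit ball of $W^{r,2}(0,1)$, and let $\Pc_J(K_r,\eps)$ be the
worst-case number of affine pieces needed to approximate $Jf$, $f\in K_r$, within $\eps$.
Over all isometries $J$ of $W^{1,2}(0,1)$ into $C([0,1])$ that fix the origin,
\begin{equation}\label{eq:main}
 \boxed{\ \min_J\ \liminf_{\eps\to0}\ \eps^{1/(r-1)}\ln\Pc_J(K_r,\eps)=\frac{r-1}{\pi}\ }
\end{equation}
and a computable linear $J$ attains this value as a limit.  The same constant governs the
logarithm of the covering number of $K_r$ in $W^{1,2}$.  Thus, to first order in the
exponent, the best polygonal code is as long as the index of $f$ in an optimal $\eps$-net
written in unary.

It is classical that a Euclidean space needs exponentially many coordinates to embed with
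bounded distortion into $\ell_\infty^N$.  That fact counts coordinates shared by a whole
space.  A polygon pays only for the places where one function moves, and those places may
depend on the function.  Our lower bounds must therefore find a single vector that oscillates
often, however the coordinates are arranged along the interval.  We do this in three ways.
A packing argument treats arbitrary compact classes, a volume argument gives the constant
in~\eqref{eq:main}, and a concentration argument treats nonlinear maps that distort distances.

\paragraph{Contributions.}
The results are ordered by the assumptions placed on the representation.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt,topsep=3pt]
\item For isometries of a smooth, separable, infinite-dimensional space, two-sided bounds on
the optimal code size of every compact class in terms of its dual covering number
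(Theorem~\ref{thm:general}).
\item For isometries of $W^{1,2}(0,1)$, the constant~\eqref{eq:main}, and for each $r$ a
computable embedding that attains it (Theorem~\ref{thm:sharp}).
\item For Lipschitz maps defined only on $K_r$ and having H\"older inverse, the exact
threshold between polynomial and exponential size, and the exact exponent above it
(Theorem~\ref{thm:holder}).  A single random function realizes that exponent at all small
precisions (Proposition~\ref{prop:random}).
\item For bi-Lipschitz maps, an exponential lower bound on code translation at a small fixed
accuracy, valid for piecewise affine codes in any fixed dimension (Theorem~\ref{thm:cube}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:codes} defines code size and gives a general construction of embeddings.
Sections~\ref{sec:general}--\ref{sec:compilers} prove (i)--(iv) in turn.
Section~\ref{sec:related} discusses earlier work and the sources of the methods, and
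Section~\ref{sec:limits} lists what the theorems do not cover.

\section{Polygonal codes and refinement trees}\label{sec:codes}

\subsection{Code size and oscillation}

All spaces are real.  An \emph{isometry} is a distance-preserving map $J$ with $J0=0$.  It is
linear only when we say so.  The letters $c,C$ denote positive constants that may change
between occurrences, and $\osc_Ig=\max_Ig-\min_Ig$.

\begin{definition}[Code size]\label{def:size}
For $g\in C([0,1])$ and $\eps>0$, let $\Pc(g,\eps)$ be the least number of affine pieces of a
continuous polygonal function $p$ with $\norm{g-p}_\infty<\eps$.  Let $\Lc(g,\eps)$ be the
least number of monotone pieces of a continuous $p$ with $\norm{g-p}_\infty<\eps$.  For a map
$U:K\to C([0,1])$ put
\[
 \Pc_U(K,\eps)=\sup_{f\in K}\Pc(Uf,\eps),\qquad
 \Lc_U(K,\eps)=\sup_{f\in K}\Lc(Uf,\eps).
\]
Finally, $\nu(g,\delta)$ is the largest number of closed intervals with disjoint interiors on
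each of which $g$ has oscillation at least $\delta$.
\end{definition}

The error inequality is strict, so requiring rational vertices does not change $\Pc$.  Clearly
$\Lc\le\Pc$.  We prove upper bounds for $\Pc$ and lower bounds for $\Lc$.  The lower bounds
then cover sums of $N$ hat functions, which have at most $3N+1$ affine pieces, and continuous
splines of degree $k\ge1$ on $N$ cells, which have at most $kN$ monotone pieces.

\begin{lemma}[Oscillation forces pieces]\label{lem:osc}
If $\delta>2\eps$, then
\[
 \Lc(g,\eps)\ge\frac{(\delta-2\eps)\,\nu(g,\delta)}{2(\norm g_\infty+\eps)}.
\]
\end{lemma}

\begin{proof}
An approximant has total variation at least $(\delta-2\eps)\nu(g,\delta)$.  Each of its
monotone pieces contributes at most $2(\norm g_\infty+\eps)$.
\end{proof}

\subsection{Embeddings from trees}

\begin{definition}[Refinement tree]\label{def:tree}
Let $B$ be the closed unit ball of $X^*$.  A \emph{refinement tree} for $X$ is a rooted tree
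with finite levels $\mathcal T_0,\mathcal T_1,\dots$ in which every node $v$ has a child and
carries a nonempty set $E_v\subseteq B$ and a label $a_v\in B$.  We require that
$E_w\subseteq E_v$ when $w$ is a child of $v$, that the sets of each level cover $B$, and that
\[
 \rho_j(x):=\max_{v\in\mathcal T_j}\ \sup_{a\in E_v}|(a-a_v)(x)|\longrightarrow0
 \qquad\text{for every }x\in X.
\]
\end{definition}

The next lemma is the usual Cantor-set proof of the Banach--Mazur theorem, with the pieces
counted.

\begin{lemma}[Tree embedding]\label{lem:tree}
A refinement tree determines a linear isometry $J:X\to C([0,1])$ and polygons $p_jx$, on a
mesh with $2|\mathcal T_j|-1$ cells independent of $x$, such that
$\norm{Jx-p_jx}_\infty\le\rho_j(x)$.
\end{lemma}

\begin{proof}
Assign $[0,1]$ to the root.  If $v$ has interval $I_v$ and $k$ children, divide $I_v$ into
$2k-1$ equal closed parts and assign the odd-numbered parts to the children.  Let $p_jx$ equal
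$a_v(x)$ on $I_v$ for $v\in\mathcal T_j$, and let it be affine on the gaps.  It is linear in $x$.

Let $l\ge j$.  If $w\in\mathcal T_l$ descends from $v\in\mathcal T_j$, comparison with a point
of $E_w$ gives $|a_w(x)-a_v(x)|\le\rho_l(x)+\rho_j(x)$.  On $I_v$, the values of $p_lx$ are
convex combinations of such numbers $a_w(x)$.  A gap of level $j$ is also a gap of level $l$,
so both polygons are affine on it.  Hence
$\norm{p_lx-p_jx}_\infty\le\rho_l(x)+\rho_j(x)$, and $Jx:=\lim_jp_jx$ exists and satisfies the
error bound.  Finally, $\norm{p_jx}_\infty=\max_v|a_v(x)|$ lies between $\norm x-\rho_j(x)$
and $\norm x$.
\end{proof}

\subsection{Coordinates for the Sobolev ball}

Throughout, $r\ge2$ is an integer and $s:=r-1$.  We write $H=W^{1,2}(0,1)$, with
$\ip fg=\int_0^1(fg+f'g')$, and
\[
 K_r=\Bigl\{f\in W^{r,2}(0,1):\ \sum_{k=0}^r\|f^{(k)}\|_{L^2}^2\le1\Bigr\}.
\]
This is a compact subset of the unit ball of $H$.  For $i\ge1$ let
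$\omega_i=2\pi\lceil i/2\rceil$, and let $\chi_i(x)$ be $\sqrt2\cos\omega_ix$ for odd $i$ and
$\sqrt2\sin\omega_ix$ for even $i$.  Put
\[
 e_i=\frac{\chi_i}{\sqrt{1+\omega_i^2}},\qquad
 \sigma_i=\Bigl(\frac{1+\omega_i^2}{\sum_{k=0}^r\omega_i^{2k}}\Bigr)^{1/2},\qquad
 \lambda_i=\frac{\sqrt{1+\omega_i^2}}{\omega_i^r},\qquad u_i=\lambda_ie_i.
\]
The $e_i$ are orthonormal in $H$.  Both $(\sigma_i)$ and $(\lambda_i)$ are nonincreasing and
asymptotic to $(\pi i)^{-s}$.  For $0\le k\le r$, let $u_{-k}$ be the $k$th Bernoulli
polynomial divided by $k!$.

\begin{lemma}[Inner and outer ellipsoids]\label{lem:coords}
\[
 \Bigl\{\sum_{i\ge1}y_ie_i:\sum_i\frac{y_i^2}{\sigma_i^2}\le1\Bigr\}
 \subseteq K_r\subseteq
 \Bigl\{\sum_{i\ge-r}c_iu_i:\sum_ic_i^2\le1\Bigr\}.
\]
In particular, the $u_i$ span a dense subspace of $H$.
\end{lemma}

\begin{proof}
The $\sigma_ie_i$ are orthonormal in $W^{r,2}$, which gives the first inclusion.  For
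$f\in K_r$ put $c_{-k}=\int_0^1f^{(k)}$ and $v=f-\sum_{k=0}^rc_{-k}u_{-k}$.  Since
$\int_0^1u_{-k}^{(l)}=\delta_{kl}$, the functions $v,v',\dots,v^{(r)}$ all have mean zero.
Thus $v$ lies in the periodic space $W^{r,2}$, and its Fourier series is
$\sum_{i\ge1}c_iu_i$ with
\[
 \sum_{i\ge1}c_i^2=\|v^{(r)}\|_{L^2}^2=\|f^{(r)}\|_{L^2}^2-c_{-r}^2 .
\]
Add the inequalities $c_{-k}^2\le\|f^{(k)}\|_{L^2}^2$ for $k<r$.
\end{proof}

\section{Optimal isometric representation of smooth spaces}\label{sec:general}

A Banach space is \emph{smooth} if its norm is G\^ateaux differentiable away from $0$.  In such
a space, isometries have little freedom: they must list the whole dual ball, up to sign.  The
argument goes back to Figiel~\cite{Figiel}.

\begin{lemma}[Every functional occurs]\label{lem:figiel}
Let $X$ be smooth and infinite-dimensional, with dual unit ball $B$, and let $J:X\to C([0,1])$
be an isometry.  Let $T$ be the set of $t\in[0,1]$ for which $\phi_t:x\mapsto Jx(t)$ is linear.
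Then $T$ is compact and $B=\{\pm\phi_t:t\in T\}$.
\end{lemma}

\begin{proof}
The set $T$ is closed, and $t\mapsto\phi_t$ is weak-* continuous from $T$ into $B$.  So
$\{\pm\phi_t:t\in T\}$ is weak-* compact.

Fix a unit vector $u$, with norming functional $u^*$.  For each integer $k\ge1$ there are a
point $t_k\in[0,1]$ and a sign such that $h_k=\pm\phi_{t_k}$ satisfies $h_k(ku)-h_k(-ku)=2k$.
The function $h_k$ is $1$-Lipschitz and vanishes at $0$, so $h_k(\lambda u)=\lambda$ for
$|\lambda|\le k$.  Along a subsequence the sign is constant and $t_k\to t$.  Then
$h=\pm\phi_t$ is $1$-Lipschitz and $h(\lambda u)=\lambda$ for all real $\lambda$.  Therefore
\[
 \lambda-\norm{\lambda u-x}\le h(x)\le\norm{\lambda u+x}-\lambda .
\]
As $\lambda\to\infty$, both sides tend to $u^*(x)$, so $h=u^*$.

By smoothness, every norm-attaining unit functional is of the form $u^*$.  These functionals
are dense in the unit sphere of $X^*$ by the Bishop--Phelps theorem.  The sphere is weak-*
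dense in $B$ because $X$ is infinite-dimensional.
\end{proof}

\begin{definition}[Dual covering number]
For a nonempty compact $K\subseteq X$ and $a\in X^*$, put $|a|_K=\max_{f\in K}|a(f)|$.  Let
$N^*(K,\delta)$ be the least cardinality of a subset of $B$ that comes within
$|\cdot|_K$-distance at most $\delta$ of every point of $B$.  It is finite because $K$ is compact.
\end{definition}

\begin{theorem}[Code size is a dual covering number]\label{thm:general}
Let $X$ be a smooth, separable, infinite-dimensional Banach space, and let $K$ be a nonempty
compact subset of its unit ball.
\begin{enumerate}[label=(\roman*)]
\item Every isometry $J:X\to C([0,1])$ satisfies, for all $0<\eps\le1$,
\[
 \Lc_J(K,\eps)\ge\tfrac{\eps}{2}\,N^*(K,2^{12}\eps).
\]
\item There is a linear isometry $J$ such that, for all $0<\eps\le1$,
\[
 \Pc_J(K,\eps)\le2\log_2(16/\eps)\,N^*(K,\eps/8).
\]
\end{enumerate}
\end{theorem}

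\begin{proof}
For (i), put $\delta=2^{12}\eps$.  We may assume $N^*(K,\delta)\ge2$.  Let $F\subseteq B$ be a
maximal set with mutual $|\cdot|_K$-distances greater than $\delta$.  Then $|F|\ge N^*(K,\delta)$.

\smallskip
\noindent\emph{Step 1: a small set of witnesses.}
Let $W=\{a\in B:|a|_K\le\delta/2\}$.  Choose a maximal $Q\subseteq W$ that contains $0$ and has
mutual distances greater than $\delta/8$, and put $q=|Q|$.  For each pair of points of $Q$,
choose an element of $K$ at which their distance is attained.  These elements form a set $S$
with $|S|\le\binom q2$.

For distinct $a,b\in F$, the functional $v=\delta(a-b)/(2|a-b|_K)$ lies in $W$ and has
$|v|_K=\delta/2$.  Some $w\in Q$ has $|v-w|_K\le\delta/8$.  Then $w\ne0$, so $q\ge2$, and
$|w|_S=|w|_K\ge3\delta/8$.  Hence $|v|_S\ge\delta/4$, which gives $|a-b|_S>\delta/2$.

\smallskip
\noindent\emph{Step 2: more functionals with the same witnesses.}
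Consider the elements
\[
 \frac a2+\frac w8+\frac{w'}{128}\in B,\qquad a\in F,\quad w,w'\in Q.
\]
Distinct points of $Q$ have $|\cdot|_S$-distance in $(\delta/8,\delta]$.  According as two
triples first differ in $a$, in $w$, or in $w'$, the corresponding $|\cdot|_S$-distance is
at least
\[
 \frac\delta4-\frac\delta8-\frac\delta{128},\qquad
 \frac\delta{64}-\frac\delta{128},\qquad\text{or}\qquad\frac\delta{1024}.
\]
We thus have $|F|q^2$ functionals with mutual $|\cdot|_S$-distances at least
$\delta/1024=4\eps$.

\smallskip
\noindent\emph{Step 3: order and count.}
By Lemma~\ref{lem:figiel}, at least half of these functionals are of the form $\pm\phi_t$ with
one common sign.  Order their parameters as $t_1<\dots<t_m$.  For each $i<m$, some $f\in S$ has
$|Jf(t_{i+1})-Jf(t_i)|\ge4\eps$.  One $f$ therefore serves at least
\[
 \frac{m-1}{\binom q2}\ge\frac{|F|q^2-2}{q^2-q}\ge|F|
\]
indices.  So $\nu(Jf,4\eps)\ge N^*(K,\delta)$.  Since $\norm{Jf}_\infty\le1$,
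Lemma~\ref{lem:osc} proves (i).

\smallskip
\noindent\emph{Step 4: the upper bound.}
For $j\ge0$ choose a minimal $2^{-j}$-net $\mathcal N_j$ of $(B,|\cdot|_K)$, with
$\mathcal N_0=\{0\}$.  Give each point of $\mathcal N_{j+1}$ a parent in $\mathcal N_j$ at
distance at most $2^{-j}$.  For $a\in B$, the nodes $v\in\mathcal N_j$ with
$|a-v|_K\le2^{1-j}$ form a subtree that meets every level.  By K\"onig's lemma it has an
infinite branch $(v_j(a))_j$.  Grouping the points $a$ by $v_j(a)$ gives nested partitions
$\mathcal Q_j$ of $B$, with at most $N^*(K,2^{-j})$ cells of diameter at most $2^{2-j}$.

The ball $B$ is weak-* compact and metrizable, so it has nested finite partitions
$\mathcal R_j$ whose diameters in a compatible metric tend to zero.  By repeating terms we may
assume $|\mathcal R_j|\le j+1$.  Take as nodes of level $j$ the nonempty intersections of a
cell of $\mathcal Q_j$ with a cell of $\mathcal R_j$, each labelled by one of its points.  This
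is a refinement tree, with $\rho_j\le2^{2-j}$ on $K$.  The least $j$ with $2^{2-j}<\eps$
satisfies $2^{-j}\ge\eps/8$ and $j+1\le\log_2(16/\eps)$.  Now apply Lemma~\ref{lem:tree}.
\end{proof}

\begin{remark}[Adaptive knots do not help]
The polygons in (ii) use one mesh for all of $K$, while (i) permits a new mesh for each $f$.
If $X$ is a Hilbert space and $K$ is convex and symmetric, the duality theorem of Artstein,
Milman, and Szarek~\cite{AMS} identifies $\log N^*$ with the metric entropy of $K$, up to
absolute factors in the value and in the scale.
\end{remark}

\section{The sharp constant in \texorpdfstring{$W^{1,2}(0,1)$}{W12(0,1)}}\label{sec:sharp}

Rescaling $\eps$ changes the constant in~\eqref{eq:main}, so neither half of
Theorem~\ref{thm:general} is precise enough to find it.  We use three classical results
instead.  Normalize volume in $\R^n$ so that the unit ball has volume $1$.  For a convex body
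$G$, the Brunn--Minkowski inequality gives $\vol\frac12(G-G)\ge\vol G$.  If $G$ is symmetric,
with polar $G^\circ$, the Blaschke--Santal\'o inequality gives $\vol G\cdot\vol G^\circ\le1$.
For both see~\cite{Schneider}.  By a theorem of Rogers~\cite{Rogers}, a ball of radius
$\kappa>1$ in $\R^d$ can be covered by $Cd^{5/2}\kappa^d$ unit balls, with $C$ absolute.  This
form is stated in~\cite[Lemma~11]{AllardBolcskei} for $d\ge9$, and smaller $d$ only affects $C$.

\begin{theorem}[Sharp cost of the universal code]\label{thm:sharp}
Let $r\ge2$ be an integer and $s=r-1$.
\begin{enumerate}[label=(\roman*)]
\item Every isometry $J:H\to C([0,1])$ satisfies
\[
 \liminf_{\eps\to0}\ \eps^{1/s}\ln\Lc_J(K_r,\eps)\ge\frac s\pi .
\]
\item There is a linear isometry $J:H\to C([0,1])$, depending on $r$, with
\[
 \lim_{\eps\to0}\ \eps^{1/s}\ln\Pc_J(K_r,\eps)=\frac s\pi .
\]
It is computable for the Cauchy representations given by rational piecewise polynomials in $H$
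and rational polygons in $C([0,1])$.
\end{enumerate}
\end{theorem}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
For small $\eps$ put
\[
 n=\lfloor\eps^{-1/s}/\pi\rfloor,\qquad \delta=(1+1/n)\eps,\qquad
 \Gamma=\prod_{i=1}^n\frac{\sigma_i}{\delta}.
\]
Since $\sigma_i\sim(\pi i)^{-s}$, we have $\ln\Gamma=s\ln(n^n/n!)+o(n)=sn+o(n)$.

\smallskip
\noindent\emph{Step 1: cut by volume.}
Take $T$ from Lemma~\ref{lem:figiel} and define $\psi(t)=(Je_i(t))_{i\le n}\in\R^n$ for
$t\in T$.  The sets $\psi(T)$ and $-\psi(T)$ cover the unit ball, so $\vol\psi(T)\ge1/2$.  For
a closed interval $I$ put $V(I)=\vol\psi(T\cap I)$.  This function is monotone and subadditive.
It tends to zero uniformly with the length of $I$, because $\psi$ is uniformly continuous.
Hence it is continuous in the endpoints of $I$.

Working from left to right, cut $[0,1]$ into $m$ intervals with $V(I)=2/\Gamma$, followed by
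at most one interval with $V(I)\le2/\Gamma$.  Subadditivity gives $m\ge\Gamma/4-1$.

\smallskip
\noindent\emph{Step 2: half of the ellipsoid oscillates on each interval.}
Let $I$ be one of the $m$ intervals.  Put $G_0=\conv\psi(T\cap I)$ and $G=\frac12(G_0-G_0)$.
Then $\vol G\ge2/\Gamma$, so $\vol G^\circ\le\Gamma/2$.  For $f_y=\sum_{i\le n}y_ie_i$ and
$t\in T$, linearity of $\phi_t$ gives $Jf_y(t)=y\cdot\psi(t)$.  Therefore
\[
 \osc_IJf_y\ge2\max_{z\in G}\,y\cdot z .
\]
If this oscillation is below $2\delta$, then $y\in\delta G^\circ$.  That set has volume at most
$\delta^n\Gamma/2=\frac12\prod_{i\le n}\sigma_i$, which is half the volume of the ellipsoid
$\sum_{i\le n}y_i^2/\sigma_i^2\le1$.

\smallskip
\noindent\emph{Step 3: average.}
Choose $y$ uniformly in that ellipsoid.  Then $f_y\in K_r$ by Lemma~\ref{lem:coords}, and on
average at least $m/2$ of the intervals have oscillation at least $2\delta$.  By
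Lemma~\ref{lem:osc},
\[
 \Lc_J(K_r,\eps)\ge\frac{\eps}{2n}\Bigl(\frac\Gamma8-\frac12\Bigr)=e^{sn+o(n)}. \qedhere
\]
\end{proof}

\subsection{A computable embedding with the optimal constant}

One embedding must serve every precision, so a separate optimal cover for each $\eps$ is not
enough.  We build nested covers, using the block method for the entropy of ellipsoids and the
reverse water-filling rule of rate-distortion theory (see Section~\ref{sec:related}).

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Identify $H^*$ with $H$, and let $B$ be its unit ball.

\smallskip
\noindent\emph{Step 1: coordinates and blocks.}
Define $A:H\to\ell_2$ by $Aa=(\ip a{u_i})_{i\ge-r}$.  This operator is compact and injective,
and $Z=A(B)$ is compact and convex.  By Lemma~\ref{lem:coords},
\begin{equation}\label{eq:dominate}
 |\ip af|\le\norm{Aa}\qquad\text{for }a\in H,\quad f\in K_r\cup\{u_i:i\ge-r\}.
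\end{equation}
Let block $1$ consist of the indices $-r\le i\le1$, and block $b\ge2$ of the indices
$(b-1)^2<i\le b^2$.  Write $d_b$ for the size of block $b$ and $y_b$ for the restriction of
$y\in\ell_2$ to it.  Fix a computable nonincreasing sequence of rationals
$\Lambda_b\sim(\pi b^2)^{-s}$ such that $\Lambda_1\ge\norm A$, and $\Lambda_b\ge\lambda_i$
throughout block $b$ for $b\ge2$.  With $x_b=\norm{y_b}/\Lambda_b$, Bessel's inequality gives
\[
 Z\subseteq Y:=\Bigl\{y\in\ell_2:\ x_1\le1,\ \sum_{b\ge2}x_b^2\le1\Bigr\}.
\]

\smallskip
\noindent\emph{Step 2: nested partitions in one block.}
Put $\kappa_b=1+b^{-1/2}$.  By Rogers' theorem, any ball in $\R^{d_b}$ is covered by
$Cd_b^{5/2}\kappa_b^{d_b}$ balls whose radius is smaller by the factor $\kappa_b$.  We may take
their centres rational: first shrink the covering balls by a further factor $1+1/d_b$, which
multiplies $C$ by at most $e$.  Take $C$ to be an integer, and let $m_b$ be the least integer
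with $\kappa_b^{m_b}\ge Cd_b^{5/2}\kappa_b^{d_b}$.  Then $m_b=d_b+O(\sqrt b\ln(2b))\sim2b$.

Start from the unit ball and iterate, at each step assigning a point to the first covering ball
that contains it.  We obtain nested partitions $\mathcal P_{b,l}$, $l\ge0$, of the unit ball.
The partition $\mathcal P_{b,l}$ has at most $\kappa_b^{lm_b}$ cells, each within
$\kappa_b^{-l}$ of a designated rational centre.

\smallskip
\noindent\emph{Step 3: records.}
For $y\in Y$, let $k_b$ be the least positive integer with $x_b\le k_b/b^2$, and put
$R_b=\Lambda_bk_b/b^2$.  Then
\[
 k_b\le b^2,\qquad R_1=\Lambda_1,\qquad \norm{y_b}\le R_b\le\Lambda_b(x_b+b^{-2}).
\]
At stage $j\ge1$ put $\eps_j=j^{-s}$ and $b_j=\lceil j^{3/5}\rceil$.  Let $\vartheta$ be the
largest element of $(0,\infty]$ for which the numbers $\delta_b=\min(R_b^2,m_b\vartheta)$
satisfy $\sum_{b\le b_j}\delta_b\le\eps_j^2$.  Equality holds if $\vartheta<\infty$.  Let $l_b$
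be the least integer $l\ge0$ with $R_b^2\kappa_b^{-2l}\le\delta_b$.  These quantities depend
only on $j$ and on the list $(k_b)_{b\le b_j}$.

The \emph{stage-$j$ record} of $y$ consists of that list and, for each $b\le b_j$, the cell of
$\mathcal P_{b,l_b}$ containing $y_b/R_b$.  As $j$ grows, $\vartheta$ does not increase, so no
$l_b$ decreases.  Thus a record determines all earlier records.  The records that occur form a
tree with levels $\mathcal T_j$, after a root is added at level $0$.

Let $Y_v$ be the set of points with record $v\in\mathcal T_j$.  Define $z_v$ to be $R_b$ times
the designated centre on each block $b\le b_j$, and zero on the other blocks.  For $y\in Y_v$,
\begin{equation}\label{eq:radius}
 \norm{y-z_v}\le\tilde\eps_j:=\bigl(\eps_j^2+\Lambda_{b_j+1}^2\bigr)^{1/2}.
\end{equation}
Since $\Lambda_{b_j+1}=O(j^{-6s/5})$, we have $\tilde\eps_j\sim j^{-s}$.  For the root take
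$Y_v=Y$ and $z_v=0$.

\smallskip
\noindent\emph{Step 4: counting records.}
There are at most $(b_j!)^2=e^{o(j)}$ lists.  Fix one that occurs, and a point $y$ that
realizes it.  If $\vartheta=\infty$, the list has one record.  Otherwise the logarithm of its
number of records is at most
\begin{equation}\label{eq:rate}
 \sum_{b\le b_j}m_bl_b\ln\kappa_b
 \le\frac12\sum_{b\le b_j}m_b\ln\frac{R_b^2}{\delta_b}+\sum_{b\le b_j}m_b\ln\kappa_b .
\end{equation}
The last sum is $O(b_j^{3/2})=o(j)$.

Suppose $0<\delta_b'\le R_b^2$ and $\sum_{b\le b_j}\delta_b'\le\eps_j^2$.  Then
\[
 \sum_{b\le b_j}m_b\ln\frac{\delta_b'}{\delta_b}
 \le\sum_{b\le b_j}\frac{m_b}{\delta_b}(\delta_b'-\delta_b)
 \le\frac1\vartheta\sum_{b\le b_j}(\delta_b'-\delta_b)\le0 .
\]
For the middle inequality, either $m_b/\delta_b=1/\vartheta$, or else
$m_b/\delta_b>1/\vartheta$ and $\delta_b'\le R_b^2=\delta_b$.  Hence~\eqref{eq:rate} remains
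true with $\delta_b'$ in place of $\delta_b$.

Fix $0<\eta<1$.  Put $w_1=\eta/2$ and $w_b=(1-\eta)x_b^2+\eta/(2b^2)$ for $b\ge2$, so that
$\sum_bw_b\le1$.  By the Cauchy--Schwarz inequality,
\[
 R_b^2\le\zeta_b^2\Lambda_b^2w_b,\qquad\text{where}\quad
 \zeta_b^2=\frac1{1-\eta}+\frac2{\eta b^2}.
\]
Take $\delta_b'=\min(R_b^2,w_b\eps_j^2)$.  The main term of~\eqref{eq:rate} is then at most
\[
 \sum_{b\ge1}m_b\ln^+(\zeta_b\Lambda_bj^s),
\]
which does not depend on the list.  Now $m_b\sim2b-1$ and
$\zeta_b\Lambda_b\sim(1-\eta)^{-1/2}(\pi b^2)^{-s}$.  Any fixed number of terms contributes
$O(\ln j)$, and for every $M>0$,
\[
 \sum_{b\ge1}(2b-1)\ln^+\frac M{b^2}\le\int_0^M\ln\frac Mt\,dt=M .
\]
Consequently $\limsup_jj^{-1}\ln|\mathcal T_j|\le(1-\eta)^{-1/(2s)}s/\pi$.  The tree does not
depend on $\eta$, so
\begin{equation}\label{eq:count}
 \ln|\mathcal T_j|\le(s/\pi+o(1))\,j .
\end{equation}

\smallskip
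\noindent\emph{Step 5: the embedding.}
Let $\pr:\ell_2\to Z$ be the nearest-point projection, which is $1$-Lipschitz.  Put
\[
 E_v=A^{-1}\pr(Y_v),\qquad a_v=A^{-1}\pr(z_v).
\]
The sets $E_v$ are nonempty and nested, and they cover $B$ at each level because $Z\subseteq Y$.
By \eqref{eq:dominate} and~\eqref{eq:radius}, $\rho_j\le\tilde\eps_j$ on $K_r$ and at every
$u_i$.  Each $\rho_j$ is a seminorm bounded by $2\norm\cdot$, and the $u_i$ have dense span, so
$\rho_j\to0$ on all of $H$.  We have a refinement tree.  Let $J$ be given by
Lemma~\ref{lem:tree}.

The least $j$ with $\tilde\eps_j<\eps$ satisfies $j\sim\eps^{-1/s}$, and
$\Pc_J(K_r,\eps)\le2|\mathcal T_j|$.  Together with~\eqref{eq:count} and part~(i), this gives
the limit.

\smallskip
\noindent\emph{Step 6: computability.}
The validity of a proposed cover in Step~2 is a first-order statement over the real field with
algebraic coefficients.  So is the occurrence of a record, since the unrecorded blocks may be
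set to zero.  By Tarski's decision procedure, the covers can be found by search, and the tree
and the points $z_v$ are computable.

If $\Pi_n$ is the orthogonal projection onto the span of $u_{-r},\dots,u_n$, then
$\norm{A-A\Pi_n}\le\lambda_{n+1}$.  We can therefore compute arbitrarily fine finite nets in
$Z$.  By convexity, any $z'\in Z$ with
$\norm{z-z'}^2\le\operatorname{dist}(z,Z)^2+\tau^2$ lies within $\tau$ of $\pr(z)$.  Hence the
numbers $\ip{a_v}{u_i}=\pr(z_v)_i$ are computable, uniformly in $v$ and $i$.

Since $\norm{Ju_i-p_ju_i}_\infty\le\tilde\eps_j$, the sequence $(Ju_i)$ is computable in
$C([0,1])$.  Given a name of $f\in H$, search for a rational linear combination of the $u_i$
close to $f$ and apply $J$ to it.  As $J$ is an isometry, this computes $Jf$.
\end{proof}

\begin{remark}[Bits and entropy]
The breakpoints at level $j$ have denominators at most $\prod_{i\le j}2|\mathcal T_i|$, and so
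take $O(j^2)$ bits each.  Rounding the values to within $\eps^2$ takes $O(\log j)$ bits each.
The limit in (ii) therefore also holds for the total bit length of the polygon.

By Lemma~\ref{lem:coords}, $K_r$ is an ellipsoid in $H$ with semi-axes asymptotic to
$(\pi i)^{-s}$.  The natural logarithm of its $\eps$-covering number is known to be asymptotic
to $(s/\pi)\eps^{-1/s}$; see~\cite{LuschgyPages,AllardBolcskei}.  This is the comparison made
after~\eqref{eq:main}.
\end{remark}

\section{Stable encoders and the H\"older threshold}\label{sec:holder}

Lemma~\ref{lem:figiel} needs exact distances on the whole space.  We now allow distortion, and
we ask only that the map be defined on $K_r$.

\begin{definition}[Stable encoder]\label{def:encoder}
For $0<\theta\le1$, a \emph{$\theta$-stable encoder} is a map $U:K_r\to C([0,1])$ such that,
for some constant $D$ and all $f,g\in K_r$,
\[
 \norm{Uf-Ug}_\infty\le\norm{f-g}_H\le D\norm{Uf-Ug}_\infty^\theta .
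\]
\end{definition}

Every bi-Lipschitz embedding becomes a $1$-stable encoder after multiplication by a constant.

\begin{theorem}[Stability against code size]\label{thm:holder}
Let $r\ge2$ be an integer and $s=r-1$, and put
\[
 \theta_r=\frac{2s}{2s+1},\qquad \gamma=\theta\Bigl(2+\frac1s\Bigr)-2 .
\]
\begin{enumerate}[label=(\roman*)]
\item If $\theta_r<\theta\le1$, every $\theta$-stable encoder satisfies
$\ln\Lc_U(K_r,\eps)\ge c\,\eps^{-\gamma}$ for all small $\eps$, where $c=c(r,\theta,D)>0$.
\item If $\theta_r<\theta\le1$, some linear $\theta$-stable encoder satisfies
$\ln\Pc_U(K_r,\eps)=O(\eps^{-\gamma})$.
\item If $0<\theta\le\theta_r$, some linear $\theta$-stable encoder satisfies
$\Pc_U(K_r,\eps)=O(\eps^{-2/(2s+1)})$.
\end{enumerate}
\end{theorem}

At $\theta=\theta_r$, a code of uniform accuracy $\eps$ determines $f$ to accuracy
$O(\delta)$ in $H$, where $\delta=\eps^{\theta_r}$.  It has $O(\delta^{-1/s})$ pieces, which is
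the order of the number of cells in a native Sobolev code.  Any increase in $\theta$ makes the
cost exponential in a power of $1/\eps$.

\subsection{Concentration forces oscillation}

Call a compact metric space with a Borel probability measure
\emph{$(\tau,\alpha)$-concentrated} if $\Prob(|F-\E F|>\tau)\le\alpha$ for every $1$-Lipschitz
real function $F$.  By L\'evy's inequality \cite[Thm.~5.1.4]{Vershynin}, a sphere of radius $R$
in $\R^n$, with Euclidean distance and uniform measure, has this property for every $\tau>0$ with
\begin{equation}\label{eq:levy}
 \alpha=2\exp(-c_0n\tau^2/R^2).
\end{equation}
Here $c_0>0$ is absolute.

\begin{lemma}[Oscillation from concentration]\label{lem:conc}
Let $M$ be $(\tau,\alpha)$-concentrated, with $\tau,\alpha>0$, and let $U:M\to C([0,1])$ be
$1$-Lipschitz.  Suppose that every Borel set of probability greater than $1/2$ contains points
$x,y$ with $\norm{Ux-Uy}_\infty>14\tau$.  Then, with probability at least $1-2\alpha$,
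\[
 \nu(Ux,2\tau)\ge\frac1{8\alpha}-\frac12 .
\]
\end{lemma}

\begin{proof}
For a closed interval $I$, the function $F_I(x)=\frac12\osc_IUx$ is $1$-Lipschitz.  The compact
set $U(M)$ is equicontinuous.  So $\E F_I$ is continuous in the endpoints of $I$ and tends to
zero uniformly with its length.  Cut $[0,1]$ from left to right into $k$ intervals, with
$\E F_I=2\tau$ on the first $k-1$ and $\E F_I\le2\tau$ on the last.

Outside an event of probability at most $2k\alpha$, two things hold on every one of these
intervals: the oscillation of $Ux$ is at most $6\tau$, and its value at the left endpoint is
within $\tau$ of the mean value there.  Any two such points $x,y$ satisfy
$\norm{Ux-Uy}_\infty\le14\tau$.  The hypothesis therefore gives $2k\alpha\ge1/2$.

On each of the first $k-1$ intervals, $F_I\ge\tau$ except with probability at most $\alpha$.
By Markov's inequality, with probability at least $1-2\alpha$ this holds on at least $(k-1)/2$
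of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}(i)]
Put $\tau=2\eps$ and $R=\frac D2(15\tau)^\theta$.  For small $\eps$, let $n$ be the largest
index with $\sigma_n\ge R$, so that $n\asymp R^{-1/s}$.  The sphere of radius $R$ in the span
of $e_1,\dots,e_n$ lies in $K_r$.  Any subset of it of probability greater than $1/2$ contains
an antipodal pair, and
\[
 \norm{Uf-U(-f)}_\infty\ge(2R/D)^{1/\theta}=15\tau .
\]
Moreover $n\tau^2/R^2\asymp\eps^2R^{-2-1/s}\asymp\eps^{-\gamma}$.  By~\eqref{eq:levy} and
Lemma~\ref{lem:conc}, some $f\in K_r$ has $\nu(Uf,4\eps)\ge\exp(c\eps^{-\gamma})$.  Since $U$
is bounded on $K_r$, Lemma~\ref{lem:osc} loses only a factor of order $\eps$.  That factor is
absorbed because $\gamma>0$.
\end{proof}

The function just found depends on $\eps$ and on $U$.  The dependence can be removed without
changing the exponent.

\begin{proposition}[One function at all precisions]\label{prop:random}
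There is a probability measure on $K_r$, depending only on $r$, with the following property.
If $\theta_r<\theta\le1$ and $U$ is a $\theta$-stable encoder, then almost every $f$ satisfies
\[
 \ln\Lc(Uf,\eps)\ge\eps^{-\gamma+o(1)}\qquad(\eps\to0).
\]
\end{proposition}

\begin{proof}
For $j\ge1$ let the vectors $\xi_j$ be independent, with $\xi_j$ uniform on the unit sphere of
the span of $\{e_i:2^j\le i<2^{j+1}\}$.  Put $R_j=\sigma_{2^{j+1}}/(2j)$ and
$f=\sum_jR_j\xi_j$.  Then $f\in K_r$ by Lemma~\ref{lem:coords}.

Let $\tau_j=(2R_j/D)^{1/\theta}/15$.  Condition on all blocks but the $j$th and apply
Lemma~\ref{lem:conc} to the remaining sphere, with $\tau=\tau_j$.  Its antipodal pairs again
have images at distance at least $15\tau_j$.  Since $R_j=2^{-js+o(j)}$, we have
$2^j\tau_j^2/R_j^2=\tau_j^{-\gamma+o(1)}$, and the failure probabilities are summable.  By the
Borel--Cantelli lemma, almost surely
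\[
 \ln\nu(Uf,2\tau_j)\ge\tau_j^{-\gamma+o(1)}\qquad\text{for all large }j.
\]
Given a small $\eps$, choose $j$ with $\tau_{j+1}<2\eps\le\tau_j$.  The ratios
$\tau_j/\tau_{j+1}$ are bounded and $\nu(Uf,4\eps)\ge\nu(Uf,2\tau_j)$.  Apply
Lemma~\ref{lem:osc}.
\end{proof}

\subsection{Encoders that attain the bound}

We use families of functionals that norm a space weakly.  It matters that each vector
correlates strongly with only a few of them.  Otherwise high-frequency blocks would enter the
code too early and increase the exponent.

\begin{lemma}[Weak norming with few large values]\label{lem:frame}
There is an absolute constant $C$ with the following property.  If $n\ge2$ and
$\sqrt{(\ln n)/n}\le\mu\le1/4$, then there are unit vectors $a_1,\dots,a_N\in\R^n$, with
$N\le e^{Cn\mu^2}$, such that every $x\in\R^n$ satisfies
\[
 \max_l|a_l\cdot x|\ge\mu\norm x,\qquad
 \#\{l:|a_l\cdot x|>C\mu\norm x\}\le n^2 .
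\]
\end{lemma}

\begin{proof}
The hypotheses force $n\ge9$, so the unit sphere has a $\mu$-net of size at most
$(3/\mu)^n\le n^n$.  For a unit vector $x$ and a uniform unit vector $a$, the standard cap
estimates give
\[
 \Prob(a\cdot x\ge2\mu)\ge cn^{-1/2}(1-4\mu^2)^{(n-1)/2}\ge cn^{-1/2}e^{-4n\mu^2},
 \qquad
 \Prob(|a\cdot x|>t)\le2e^{-c_0nt^2}.
\]
The first follows by comparing a cap with its base disc, and the second is~\eqref{eq:levy}.

Take $N=\lceil e^{C_1n\mu^2}\rceil$ independent uniform vectors.  Since $n\mu^2\ge\ln n$, a
large absolute $C_1$ ensures $N\,\Prob(a\cdot x\ge2\mu)\ge n^2$.  Then choose an absolute $C_2$
with $N\,\Prob(|a\cdot x|>C_2\mu)\le e^{-1}$.  At a fixed net point, the probability that no
inner product reaches $2\mu$ is at most $e^{-n^2}$.  So is the probability that $n^2$ inner
products exceed $C_2\mu$ in modulus.  As $2n^ne^{-n^2}<1$, some choice avoids both events at
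every net point.  Passing from the net to the sphere changes each inner product by at most $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}(ii) and (iii)]
For $\theta=1$ we have $\gamma=1/s$, and Theorem~\ref{thm:sharp}(ii) applies.  Since $K_r$ is
bounded, a $\theta_r$-stable encoder is $\theta$-stable for every smaller $\theta$.  So assume
$\theta_r\le\theta<1$.

Orthonormalize $u_{-r},u_{-r+1},\dots$ to obtain a basis $(g_i)_{i\ge1}$ of $H$.
Lemma~\ref{lem:coords} gives
\begin{equation}\label{eq:tail}
 \sum_{i>n}\ip f{g_i}^2\le Cn^{-2s}\qquad(f\in K_r,\ n\ge1).
\end{equation}
For $j\ge0$ let $H_j$ be the span of $\{g_i:2^j\le i<2^{j+1}\}$, and let $f_j$ be the projection
of $f$ onto $H_j$.  Then $\norm{f_j}\le C2^{-js}$ on $K_r$.  Put
\[
 \mu_j=2^{-js(1/\theta-1)},\qquad\text{so that}\qquad 2^j\mu_j^2=2^{js\gamma/\theta}.
\]

\smallskip
\noindent\emph{Step 1: the encoder.}
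If $\theta>\theta_r$, Lemma~\ref{lem:frame} applies to $H_j$ with $\mu=\mu_j$ for all large $j$.
Select the family it provides.  For the finitely many other $j$, and for all $j$ when
$\theta=\theta_r$, select the basis vectors $g_i$ of $H_j$.  In every case the selected vectors
$a\in H_j$ satisfy $\max_a|\ip af|\ge c\mu_j\norm{f_j}$, with $c$ independent of $j$.

Assign to all selected vectors hat functions $h_a$ of height one with disjoint supports, and put
\[
 Uf=\sum_a\ip af\,h_a .
\]
The coefficients tend to zero, so the series converges uniformly and
$\norm{Uf}_\infty=\sup_a|\ip af|\le\norm f$.

\smallskip
\noindent\emph{Step 2: stability.}
Let $f,g\in K_r$ and $\eta=\norm{Uf-Ug}_\infty$.  Then
\[
 \norm{f-g}\le C\sum_{j\ge0}\min\bigl(\eta\,2^{js(1/\theta-1)},\,2^{-js}\bigr)\le C\eta^\theta .
\]
For the last inequality, split the sum where $2^{-js/\theta}=\eta$ and sum the two geometric
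series.

\smallskip
\noindent\emph{Step 3: size.}
Keep the hats whose coefficients have modulus at least $\eps$.  The error is less than $\eps$,
so it suffices to count these coefficients.

Let $\theta>\theta_r$.  There are $O(\log(1/\eps))$ blocks with $C2^{-js/\theta}\ge\eps$.  Each
has at most $\exp(C2^{js\gamma/\theta})\le\exp(C\eps^{-\gamma})$ vectors in total.  In each later
block, since $\mu_j2^{-js}=2^{-js/\theta}$, the second property in Lemma~\ref{lem:frame} leaves
at most $4^j$ coefficients to keep.  None is kept once $C2^{-js}<\eps$.  The later blocks thus
contribute $O(\eps^{-2/s})$ coefficients, which proves (ii).

Let $\theta=\theta_r$.  By~\eqref{eq:tail}, at most $n+Cn^{-2s}\eps^{-2}$ coefficients are kept,
for every $n$.  Taking $n=\lceil\eps^{-2/(2s+1)}\rceil$ proves (iii).
\end{proof}

\section{Finite-code compilers and other ambient domains}\label{sec:compilers}

\subsection{An obstruction at fixed accuracy}

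The obstruction already appears on an explicit finite family of short codes.  Let $\mathcal Z_n$
consist of the $2^n$ continuous functions that vanish at $0$ and have slope $\pm1$ on each cell
of the uniform mesh with $n$ cells.  Each has a rational piecewise-polynomial code of
$O(n\log n)$ bits.

We also allow the ambient domain to be a cube.  Say that a continuous function on $[0,1]^m$
\emph{uses at most $N$ hyperplanes} if it is affine on each component of the complement of some
$N$ hyperplanes.  A linear finite-element function on $k$ simplices uses at most $(m+1)k$.  For
$m=1$ the hyperplanes are the breakpoints.

\begin{theorem}[Piecewise affine codes in fixed dimension]\label{thm:cube}
Let $m,N\ge1$ be integers, let $D\ge1$, and let $U:\mathcal Z_n\to C([0,1]^m)$ satisfy
\[
 D^{-1}\norm{f-g}_H\le\norm{Uf-Ug}_\infty\le\norm{f-g}_H .
\]
Suppose that each $Uf$ is within $1/(6D)$ of a function that uses at most $N$ hyperplanes, which
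may depend on $f$.  Then
\[
 N^m\ge c_m\exp(cn/D^4),
\]
where $c>0$ is absolute and $c_m>0$ depends only on $m$.
\end{theorem}

\begin{proof}
Put $\tau=1/(6D)$ and give $\mathcal Z_n$ the uniform measure.  If $f$ and $g$ differ in $k$
slopes, then $\norm{f-g}_H^2\le2\norm{f'-g'}_{L^2}^2=8k/n$.  For the Hamming distance $d$ on
$\{\pm1\}^n$, one has $\Prob(S)\,\Prob(d(\cdot,S)\ge k)\le e^{-k^2/n}$ for every set $S$ and
every $k>0$ \cite[Prop.~2.1.1]{Talagrand}.  Hence the closed $\tau$-neighbourhood in
$\mathcal Z_n$ of a set of probability at least $1/2$ has probability at least $1-\beta$, where
\[
 \beta=2\exp(-n\tau^4/64).
\]

We use the weighted cutting lemma~\cite{ChazelleFriedman,Matousek}.  Given $M$ hyperplanes in
$\R^m$, counted with multiplicity, and $\varrho>1$, it subdivides the cube into at most
$C_m\varrho^m$ simplices, the interior of each of which meets at most $M/\varrho$ of the
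hyperplanes.  Apply it to the at most $N2^n$ hyperplanes of all the approximants, with
$\varrho=2N$.  On each simplex $\Delta$, at least half of the approximants are then affine.

Let $F_\Delta(f)$ be the uniform distance on $\Delta$ from $Uf$ to the affine functions.  This
is a $1$-Lipschitz function of $f$, and it is at most $\tau$ with probability at least $1/2$.
So it is at most $2\tau$ with probability at least $1-\beta$.  Similarly, the value of $Uf$ at a
given vertex is within $\tau$ of its median with probability at least $1-2\beta$.

Suppose that $(2m+3)C_m(2N)^m\beta<1/2$.  Then more than half of the functions satisfy all these
conditions, and among them is a pair $f,-f$.  On each simplex, $Uf$ and $U(-f)$ are within
$4\tau$ of their affine interpolants at the vertices.  The two interpolants differ by at most
$2\tau$.  Since $\norm{2f}_H\ge2$, we get $2/D\le10\tau=5/(3D)$, a contradiction.  Hence
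$(2m+3)C_m(2N)^m\beta\ge1/2$, as required.
\end{proof}

A finite-code compiler for $J$, in the sense of \cite[Def.~4.1]{Ballus}, receives a code of $f$
and a rational defect $\eta$, and returns a code within $\eta$ of $Jf$ together with evidence.

\begin{corollary}[No efficient compiler]\label{cor:compiler}
For every bi-Lipschitz embedding $J:H\to C([0,1])$ there are a rational $\eta>0$ and $c>0$ with
the following property.  For all large $n$, every finite-code compiler for $J$ into polygonal
codes outputs at least $e^{cn}$ vertices on some input of $O(n\log n)$ bits at defect $\eta$.
\end{corollary}

\begin{proof}
Rescale $J$ to be $1$-Lipschitz and apply Theorem~\ref{thm:cube} with $m=1$.
\end{proof}

A certificate contains its code.  The lower bounds of this paper therefore apply to certificates
in the polygonal presentation, whatever proof language and oracle access are allowed.

\subsection{Why the hypotheses are needed}

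\begin{example}[Failure without smoothness]
Map $c_0$ isometrically into $C([0,1])$ by sending its unit vectors to hats with disjoint
supports.  If $K$ consists of the first $n$ unit vectors, then $\Pc_J(K,\eps)\le4$, whereas
$N^*(K,\delta)\ge2n$ for $\delta<1/2$.  So Theorem~\ref{thm:general}(i) does not extend to all
separable spaces.
\end{example}

\begin{example}[Failure when the dimension grows]
The span of $\mathcal Z_n$ is an $n$-dimensional Euclidean space, so it embeds with distortion
$2$ into $\ell_1^m$ for some $m=O(n)$~\cite{FLM}.  In turn, $\ell_1^m$ is isometric to the span
of the functions $2t_i-1$ in $C([0,1]^m)$.  All images are then affine.  The conclusion of
Theorem~\ref{thm:cube} must therefore become trivial when $m$ is of order $n$, as it does.
\end{example}

\section{Relation to earlier work}\label{sec:related}

\subsection{Subspaces of \texorpdfstring{$C([0,1])$}{C([0,1])}}

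Effective universality of $C([0,1])$ is proved for metric spaces in~\cite{Bagaviev} and in linear
form in~\cite{Ballus}.  The lower bounds above apply to every isometric embedding of $H$,
effective or not.

It has long been known that subspaces of $C([0,1])$ contain irregular functions.  Levin and
Milman~\cite{LevinMilman} showed that a closed subspace consisting of functions of bounded
variation is finite-dimensional.  Albuquerque, Bugajewska, Dem\'etrio, and
Seoane-Sep\'ulveda~\cite{Albuquerque} recently extended this to arbitrary gauges of variation.
Donoghue~\cite{Donoghue} connected Hilbertian subspaces with space-filling curves, which is the
phenomenon behind Lemma~\ref{lem:figiel}.  Rodr\'iguez-Piazza~\cite{RodriguezPiazza} constructed
embeddings with nowhere differentiable nonzero images.  These results are qualitative.  For
general $n$-dimensional subspaces, the relevant Bernstein numbers are of order
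$1/n$~\cite{LangMusil}, which forces only linear variation.  We know of no earlier determination
of the best polygonal approximation rate over all embeddings.

\subsection{Coordinates, concentration, and crossings}

The exponential dimension needed to embed Euclidean spaces into $\ell_\infty^N$ is
classical~\cite{FLM}.  A recent preprint of Altschuler and Tikhomirov~\cite{AltschulerTikhomirov}
extends it to linear embeddings of subspaces of any space of finite cotype.  Those bounds count
all coordinates, whereas ours count the pieces of one image.

Funano~\cite{Funano} studied concentration of Lipschitz maps into an $\ell_p$ ball with the
$\ell_q$ metric.  That setting corresponds to sparse codes in a fixed system of coordinates, and
it is the closest precedent we know for Lemma~\ref{lem:conc}.  Ordering functionals so that each
vector changes rarely resembles the problem of spanning paths with low crossing number, studied
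by Chazelle and Welzl~\cite{ChazelleWelzl}.  Steps~1--3 of Theorem~\ref{thm:general} use a packing
and averaging argument of the kind familiar there.  Convexity of the dual ball is what cancels
the cost of the witnesses.

\subsection{Entropy and stable approximation}

The entropy constant of ellipsoids is not new.  Block decompositions combined with Rogers'
covering theorem appear in~\cite{LuschgyPages,AllardBolcskei}, and the latter paper traces the
use of such density arguments to Donoho and earlier work.  Nested descriptions without loss of
rate are the subject of successive refinement in information theory~\cite{EquitzCover}.
Steps~2--4 of the proof of Theorem~\ref{thm:sharp}(ii) combine these ideas.  What is new in
Theorem~\ref{thm:sharp} is that the covering number itself, rather than its logarithm, gives the
optimal length of a single embedded code.

Cohen, DeVore, Petrova, and Wojtaszczyk~\cite{CDPW} showed that Lipschitz encoders and decoders
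attain entropy rates in Hilbert space when the norm on the parameters may be chosen freely.
Theorem~\ref{thm:holder} describes what happens when the codes must be polygons compared in the
uniform norm.

\section{Scope and limitations}\label{sec:limits}

\begin{enumerate}[label=(\arabic*)]
\item The bounds concern codes that list their pieces.  A circuit or a deep network can describe
exponentially many pieces briefly, and we prove no exponential bound for such descriptions.
\item The constant $(r-1)/\pi$ is proved for isometries defined on all of $H$.  For stable
encoders on $K_r$ we determine the exponent $\gamma$, but not the constant in front of
$\eps^{-\gamma}$.
\item The optimal embeddings depend on the class.  We do not claim that one embedding attains the
sharp constant for several values of $r$.  Computability is proved only for the embedding in
Theorem~\ref{thm:sharp}(ii), and without a running-time bound.
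\item No theorem of~\cite{Ballus} is contradicted.  Its resource bound is stated for the native
Sobolev presentation, and our results show that it cannot be moved to the polygonal one along a
bi-Lipschitz embedding.
\end{enumerate}

\section{Conclusion}

Polygons can represent every separable Banach space, but an isometric representation of a smooth
infinite-dimensional space must traverse its dual ball, and some member of each compact class
pays for that traversal.  For the Sobolev ball $K_r$ the optimal price is
$\exp(((r-1)/\pi+o(1))\eps^{-1/(r-1)})$ pieces.  Nonlinearity and adaptive knots do not lower
this constant, and bounded distortion does not lower the power of $1/\eps$ in the exponent.  For
a Lipschitz encoder, polynomial size becomes possible exactly when the H\"older exponent required
of the inverse drops to $(2r-2)/(2r-1)$.

\end{document}
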